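# Semigroup Regularization Forces a Flow: Global Rigidity for Time-Continuous Image Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic image registration usually obtains invertibility by integrating a velocity field. The SGDIR method of Matinkia and Ray instead penalizes the failure of one composition rule, $\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t$, and asserts that this rule forces a flow. The published argument is invalid, and without a condition on the domain the assertion is false. We prove that it is true on the image domain. In every dimension, every $C^8$ family of self-maps of a cube that starts at the identity and obeys the rule is the flow of a stationary velocity field. We assume neither invertibility, nor small deformation, nor closeness to a flow. The same holds on $\mathbb R^d$ for displacements that vanish at infinity and have bounded derivatives. The proof rests on a unique continuation principle: a solution that is sufficiently close to a flow near one short orbit segment is exactly a flow everywhere. We also prove a global error bound. Under bounds on finitely many derivatives, the distance to a flow is controlled by any prescribed power below one of the semigroup loss, and below a positive loss threshold there is no folding at all.

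## 1 Introduction

Diffeomorphic image registration aligns two images by a smooth deformation with a smooth inverse. The standard way to secure invertibility is to integrate a velocity field [4, 5, 6]. Matinkia and Ray [1, 2] proposed to dispense with integration. Their network outputs a deformation $\phi_t$ for each $t\in[-1,1]$, with $\phi_0=Id$, and their only regularizer penalizes violations of

$$\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t,\qquad 0\le t\le1. \tag{1}$$

The method is justified by Proposition 1 of [1], which states that a differentiable solution of (1) is the flow of an autonomous ODE.

Equation (1) is much weaker than the group law. It tests only two line segments in the square of time pairs, and it never composes two short steps. The usual derivation of an ODE is therefore unavailable.

The argument in [1] does not overcome this. Its Lemma 1 treats a limit of invertible maps as invertible. Its Corollary 1 infers that $\phi_s\circ\phi_t$ belongs to the family from the fact that it is invertible. Indeed, on $\mathbb R^3$ there is a real-analytic solution of (1) that reverses orientation (Section 5.1).

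The question relevant to registration is whether such solutions, or any solutions other than flows, can exist on an image domain. We show that sufficiently smooth ones cannot. Our contributions are the following:

- **Global rigidity.** On a cube, the $C^8$ solutions of (1) are flows, however large the deformation (Theorem 1).
- **Unique continuation.** Approximate agreement with a flow near one orbit segment forces exact agreement on the whole domain (Theorem 2).
- **A guarantee from the loss.** For families with bounded derivatives, a small semigroup loss excludes folding at every point and time. It also bounds the distance to a flow at an almost linear rate (Theorem 3).

## 2 Related Works

### 2.1 Consistency Losses in Registration and Flow Learning

LDDMM [4] and stationary velocity methods [5, 6] produce flows by construction. Inverse consistency methods [7, 8] encourage invertibility through a penalty that involves a candidate inverse. Folding can also be excluded by certifying the Jacobian of a computed deformation [11].

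Flow map matching [9], shortcut models [10] and the two-parameter successor of SGDIR [3] impose differential identities, or composition identities that refine a step into short steps. Such identities lead back to an ODE directly. Refining a step by (1) always produces a step of length at least $1/2$.

The conference version [2] of SGDIR restates the flow claim, and again argues through invertibility and closure under composition. The statement of the problem, the binary expansion of (1), and invertibility at dyadic times are due to [1]. We use all three.

### 2.2 Functional Equations and Commuting Maps

For translations, (1) becomes $f(s)=f(\frac{s+1}2)+f(\frac{s-1}2)$. Its $C^1$ solutions are linear by the Herglotz trick, and it has nonlinear continuous solutions. See Artin [12] and Milnor [13], and see Paneah [14] and Shalit [15] for Cauchy equations on curves. These arguments average the derivative $f'$. For deformations, the corresponding derivatives are transported by long noncommuting products, and the averaging no longer controls them.

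The idea that commutation carries information away from a fixed point goes back, in one dimension, to Kopell [16]. It motivates Lemmas 3 and 5. We also borrow De Giorgi's iteration on shrinking balls [17] and the use of iterated box averages [18, §1.3].

## 3 Preliminaries

Let $J=[-1,1]$, and let $\Omega$ be $[0,1]^d$ or $\mathbb R^d$. Rectangular boxes reduce to the cube by rescaling. Balls $B(x,r)$ are taken relative to $\Omega$.

A *family* is a map $\phi:J\times\Omega\to\Omega$ with $\phi_0=Id$. Smoothness is joint in $(t,x)$ and holds up to the boundary. We write $\|\phi\|_k$ for the $C^k$ norm of $\phi_t(x)-x$.

Call $a,b\in J$ an *admissible pair* if $|a-b|=1$, and put

$$\operatorname{res}_{a,b}=\phi_{a+b}-\phi_b\circ\phi_a .$$

Rule (1) says that all these residuals vanish. Equivalently, with $s^\pm=(s\pm1)/2$, the maps $\phi_{s^+}$ and $\phi_{s^-}$ commute and their composition is $\phi_s$. The semigroup loss of [1] is

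$$\mathcal L(\phi)=\int_0^1\big(\|\operatorname{res}_{t,t-1}\|_{L^2(\Omega)}+\|\operatorname{res}_{t-1,t}\|_{L^2(\Omega)}\big)\,dt .$$

Suppose $\|\phi\|_{k+1}<\infty$ with $k\ge2$, and let $v=\partial_t\phi|_{t=0}$. On the cube, $v$ is tangent to every face, because $\phi_t(x)\in\Omega$ for both signs of $t$. So $v$ generates a flow $(\psi_t)_{t\in\mathbb R}$ of $C^k$ diffeomorphisms of $\Omega$. We measure the deviation from this flow by

$$u_t=\phi_t-\psi_t,\qquad e(x)=\sup_{0<|t|\le1}\frac{|u_t(x)|}{|t|},\qquad \mathcal E(x)=\sup_{|\tau|\le2}e(\psi_\tau x).$$

Both $u$ and $\partial_tu$ vanish at $t=0$. Their $C^k$ norms are bounded in terms of $\|\phi\|_{k+1}$.

We use the standard interpolation inequalities [19]. On a cube of side $\ell$, for $0\le j\le k$,

$$\|D^jf\|_\infty\le C\big(\ell^{-j}\|f\|_\infty+\ell^{k-j}\|D^kf\|_\infty\big). \tag{2}$$

On a fixed $n$-dimensional box, for $f$ in a bounded subset of $C^k$,

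$$\|D^jf\|_\infty\le C\|f\|_\infty^{1-j/k},\qquad \|f\|_\infty\le C\|f\|_{L^1}^{k/(k+n)}. \tag{3}$$

We also need the Herglotz trick with an error term. Let $f\in C^1(J)$ and $g(s)=f(s)-f(s^+)-f(s^-)$. Differentiate this identity and iterate it $n$ times. Up to an error $n\|g'\|_\infty$, the value $f'(s)$ is the mean of $f'(\alpha+2^{-n}s)$ over the odd multiples $\alpha$ of $2^{-n}$ in $J$. Hence

$$|f'(s)-f'(0)|\le\sup_{|t-t'|\le2^{-n}}|f'(t)-f'(t')|+2n\|g'\|_\infty . \tag{4}$$

## 4 Main Results

**Theorem 1 (global rigidity).** *Let $\phi$ be a $C^8$ family on $[0,1]^d$ that satisfies (1). Then $\phi_t=\psi_t$ for all $t\in J$. In particular, every $\phi_t$ is an orientation-preserving diffeomorphism, $\phi_{-t}=\phi_t^{-1}$, and $\phi_s\circ\phi_t=\phi_{s+t}$ whenever $s,t,s+t\in J$.*

*The same holds on $\mathbb R^d$ if $\|\phi\|_8<\infty$ and $\sup_t|\phi_t(x)-x|\to0$ as $|x|\to\infty$.*

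The second statement covers displacements supported in any bounded region. Both statements follow from a local-to-global principle.

**Theorem 2 (unique continuation).** *For all $d$ and $M$ there is $\varepsilon_0>0$ with the following property. Let $\phi$ satisfy (1) on $[0,1]^d$ or $\mathbb R^d$, with $\|\phi\|_8\le M$. If $\mathcal E\le\varepsilon$ on one ball $B(x,3\varepsilon^{1/7})$, for some $0<\varepsilon\le\varepsilon_0$, then $\phi_t=\psi_t$ on all of $\Omega$.*

Training does not reach zero loss, so we also need a statement about families that violate (1).

**Theorem 3 (global stability).** *Let $\Omega=[0,1]^d$.*

*(a) For every $M$ there are $\delta,c>0$ such that, if $\|\phi\|_9\le M$ and $\mathcal L(\phi)\le\delta$, then every $\phi_t$ is injective and $\det D\phi_t\ge c$ everywhere. If also $\phi_t(\partial\Omega)\subset\partial\Omega$, then $\phi_t$ is a diffeomorphism of $\Omega$.*

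*(b) For every integer $j\ge0$ and $0<\theta<1$ there is $k$ such that, for every $M$,*

$$\|\phi-\psi\|_{C^j(J\times\Omega)}\le C(d,j,\theta,M)\,\mathcal L(\phi)^\theta\qquad\text{whenever }\|\phi\|_{k+1}\le M .$$

*Proofs.* See Appendix 7.

The objective of [1] is $\lambda\mathcal L$ plus a similarity term, normalized to take values in $[-1,0]$. A family that scores at least as well as the identity therefore has $\mathcal L\le1/\lambda$. By Theorem 3(a), within the class $\|\phi\|_9\le M$, a single finite weight $\lambda$ excludes all folding for every pair of images.

The proof of Theorem 1 has three parts.

1. We linearize (1) along an orbit of $v$. The defect of the squaring identity $\phi_{2a}=\phi_a\circ\phi_a$ turns out to be periodic along the orbit, with period $1-2a$. It also varies too slowly in $a$ to follow this changing period. This yields an estimate on an orbit segment of length $o(\log(1/\rho))$, where $\rho$ is the residual (Lemmas 1 and 2).
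2. For an exact solution, the deviation grows at most exponentially along an orbit (Lemma 3). On such a short segment this growth is negligible. A deviation $\varepsilon$ therefore improves to $\varepsilon^{1+\sigma}$ (Lemma 4), which gives Theorem 2.
3. At a corner of the cube, every solution has the same Taylor expansion as its flow (Lemma 5). Unique continuation can start there.

## 5 Ablation of the Hypotheses

### 5.1 Effect of the Domain

Let

$$m(t)=1-2\cos\pi t+2\cos2\pi t=\frac{\cos(5\pi t/2)}{\cos(\pi t/2)} .$$

Then $m(0)=1$ and $m(t)m(t-1)=\sin(5\pi t)/\sin(\pi t)=m(2t-1)$. So $\phi_t(x)=m(t)x$ solves (1) on $\mathbb R^d$. However, $\phi_{1/5}=0$ and $\phi_{1/2}=-Id$. Some control of the domain, or of the behavior at infinity, is necessary.

### 5.2 Effect of Smoothness in Time

The classical continuous function $f(t)=\sum_{n\ge0}2^{-n}\sin(2^n\pi(t+1))$ satisfies $f(s)=f(s^+)+f(s^-)$; compare [12]. It has $f(0)=f(1)=0$ and $f(1/2)=-1$.

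Let $\Psi$ be the flow of $\dot x=x(1-x)$ on $[0,1]$. Then $\phi_t=\Psi_{f(t)}$ solves (1), but $\phi_{1/2}\circ\phi_{1/2}\ne\phi_1$. Continuity in time is not enough.

### 5.3 Effect of the Second Composition Order

Matinkia and Ray describe the second order of composition as essential. It is, for every finite smoothness $k$.

Let $\omega(c)=e^{\nu(1-|c|)/2}$. The affine maps $g_t(y)=e^{\nu t}y+e^{\nu t/2}w(t)$ satisfy $g_s=g_{s^+}\circ g_{s^-}$ exactly when $w=Tw$, where

$$Tw(s)=\omega(s^+)w(s^+)+\omega(s^-)w(s^-).$$

Let $X$ be the space of $C^k$ functions supported in $[-\frac34,\frac34]$. Choose a smooth $\chi\in X$ with $\chi(c)+\chi(c-1)=1$ on $[0,1]$. For $f\in X$, put $Sf(c)=\chi(c)f(2c-\operatorname{sgn}c)/\omega(c)$ for $c\neq0$, and $Sf(0)=0$. Then $Sf\in X$ vanishes on $[-\frac18,\frac18]$, and $TSf=f$. Moreover $\|S\|=O(\nu^ke^{-\nu/8})<1$ for large $\nu$.

Take a nonzero bump $\beta$ supported in $(\frac14,\frac34)$, and set $f(c)=(\beta(c)-\beta(c+1))/\omega(c)$. Since $Tf=0$, the function $w=\sum_{n\ge0}S^nf$ solves $Tw=w$. It is nonzero and vanishes near $0$, so $g$ is not a flow. The coordinate $y=-\cot\pi x$ turns $g$ into a $C^k$ family of diffeomorphisms of $[0,1]$.

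## 6 Conclusion

On an image domain, the one-parameter rule (1) characterizes stationary flows among smooth families. Under derivative bounds, the corresponding loss guarantees topology preservation.

Several limitations remain. We do not know whether $C^8$ can be lowered to $C^1$. On a torus, Theorem 2 applies to the periodic lift, but there is no corner from which to start. The constants in Theorem 3 come from compactness and are not explicit. Finally, the results concern the continuum loss, and do not account for interpolation error on a voxel grid.

## References

[1] M. Matinkia and N. Ray. Learning diffeomorphism for image registration with time-continuous networks using semigroup regularization. arXiv:2405.18684.

[2] M. Matinkia and N. Ray. Learning diffeomorphism for medical image registration with time-embedded architectures using semigroup regularization. *CVPR*, 2026.

[3] M. Matinkia and N. Ray. Two-parameter flow map learning for continuous-time diffeomorphic image registration. arXiv:2609.10789.

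[4] M. F. Beg, M. I. Miller, A. Trouvé and L. Younes. Computing large deformation metric mappings via geodesic flows of diffeomorphisms. *Int. J. Comput. Vis.* 61, 2005.

[5] V. Arsigny, O. Commowick, X. Pennec and N. Ayache. A log-Euclidean framework for statistics on diffeomorphisms. *MICCAI*, 2006.

[6] J. Ashburner. A fast diffeomorphic image registration algorithm. *NeuroImage* 38, 2007.

[7] G. E. Christensen and H. J. Johnson. Consistent image registration. *IEEE Trans. Med. Imaging* 20, 2001.

[8] H. Greer, R. Kwitt, F.-X. Vialard and M. Niethammer. ICON: Learning regular maps through inverse consistency. *ICCV*, 2021.

[9] N. M. Boffi, M. S. Albergo and E. Vanden-Eijnden. Flow map matching. arXiv:2406.07507.

[10] K. Frans, D. Hafner, S. Levine and P. Abbeel. One step diffusion via shortcut models. *ICLR*, 2025.

[11] B. Zhao, Z. Zhou and G. Liao. Certified folding-free deformable image registration: A whole-cell Jacobian certificate and a sequential variational solver. arXiv:2611.06954.

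[12] E. Artin. *The Gamma Function*. Holt, Rinehart and Winston, 1964.

[13] J. Milnor. On polylogarithms, Hurwitz zeta functions, and the Kubert identities. *Enseign. Math.* 29, 1983.

[14] B. Paneah. On the overdeterminedness of some functional equations. *Discrete Contin. Dyn. Syst.* 10, 2004.

[15] O. M. Shalit. Conjugacy of P-configurations and nonlinear solutions to a certain conditional Cauchy equation. arXiv:0804.4764.

[16] N. Kopell. Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 1970.

[17] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino* 3, 1957.

[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[19] L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 1959.

## 7 Appendix

We prove five lemmas and then the theorems. Constants $C$ may change from line to line.

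For $k\ge3$ put $\gamma=1-1/k$. For small $\rho>0$, let $N$ be the least positive integer with $N^N\ge1/\rho$, and put $R=R(\rho)=20N$. Then $N=o(\log(1/\rho))$, so

$$C^{R(\rho)}=\rho^{-o(1)}\quad\text{as }\rho\to0,\text{ for every fixed }C\ge1. \tag{5}$$

### 7.1 An Estimate on Short Orbit Segments

**Lemma 1.** *Let $0<\theta<\gamma^4$, and let $\rho$ be small in terms of $k$ and $\theta$. Let $w_t(\tau)$ be a real $C^k$ function on $J\times\mathbb R$ with $w=\partial_tw=0$ at $t=0$. Suppose that, for $|\tau|\le R$, its derivatives of order at most $k$ are bounded by $1$, and*

$$|w_{a+b}(\tau)-w_a(\tau)-w_b(\tau+a)|\le\rho\quad\text{for all admissible }a,b. \tag{6}$$

*Then $|w_t(0)|\le|t|\rho^\theta$ for all $t\in J$.*

*Proof.* Constants depend only on $k$. Every $\tau$-argument of $w$ that we use has modulus at most $2N+10\le R$, and all estimates refer to this range. Write $E^yf=f(\cdot+y)$ and $\Delta_y=E^y-1$. The squaring defect is

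$$Q_a=w_{2a}-w_a-E^aw_a,\qquad |a|\le\tfrac12 .$$

*Step 1: $Q_a$ is nearly periodic.* Let $\approx$ denote equality up to $O(\rho)$. Subtracting the two orders in (6) gives $\Delta_aw_b\approx\Delta_bw_a$ for admissible pairs.

Let $0\le a\le\frac12$, $b=a-1$ and $c=2a-1$. The pair $(2a,c)$ is admissible, so $\Delta_cw_{2a}\approx\Delta_{2a}w_c$. Also

$$\Delta_aw_c\approx\Delta_aw_a+E^a\Delta_aw_b\approx(\Delta_a+E^a\Delta_b)w_a=\Delta_cw_a .$$

Hence $\Delta_cQ_a\approx(\Delta_{2a}-(1+E^a)\Delta_a)w_c=0$. Equivalently,

$$\Delta_{1-2a}Q_a=O(\rho). \tag{7}$$

*Step 2: $Q_a$ is nearly a sum of ridge functions with bounded slopes.* Assign the value $w_{y'-y}(y)$ to a step from $y$ to $y'$, where $|y'-y|\le1$. By (6), we may split this step at either of the points $(y+y')/2\pm\frac12$, at a cost of at most $\rho$.

Start with the step from $\tau$ to $\tau+s$, where $s\in J$, and split all steps $n$ times. Each vertex has the form $\tau+\beta+\vartheta s$ with $0\le\vartheta\le1$. At a split, the new offset is $(\beta+\beta')/2\pm\frac12$. Choose the sign that keeps it in $[-\frac12,\frac12]$. This choice is independent of $s$ and $\tau$. We obtain

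$$w_s(\tau)=\sum_{j=1}^{2^n}w_{\alpha_j+2^{-n}s}(\tau+\beta_j+\vartheta_js)+O(2^n\rho),\qquad \alpha_j\in J.$$

Choose $n$ with $\rho^{-1/k}\le2^n<2\rho^{-1/k}$. Expand each summand in its subscript about $\alpha_j$, to order $k-1$. The total error is $O(2^n\rho+2^{n-nk})=O(\rho^\gamma)$.

Thus, up to $O(\rho^\gamma)$, the function $Q_a(\tau)$ is a sum of $O(\rho^{-1/k})$ terms

$$a^if(\tau+\vartheta a),\qquad 0\le i<k,\quad 0\le\vartheta\le2,\quad f\text{ continuous},\quad|f|\le C. \tag{8}$$

*Step 3: $Q_a$ is nearly constant.* Fix $a\in[0,\frac14]$ and put $p=1-2a\in[\frac12,1]$. Let $\tilde Q$ be the $p$-periodic function equal to $Q_a$ on $[0,p)$. By (7), $\tilde Q-Q_a=O(N\rho)$.

Fix a nonzero frequency $\xi\in(2\pi/p)\mathbb Z$. Put

$$h=\frac1{N|\xi|},\qquad a_j=a+jh\quad(0\le j\le N),\qquad Af=|\xi|\int_0^{1/|\xi|}E^yf\,dy .$$

Since $|\xi|\ge2\pi$, all $a_j$ lie in $[0,\frac12]$.

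For $j\le N$, the $j$-th derivative of $A^Nf$ is bounded by $(2|\xi|)^j\sup|f|$. Apply $A^N$, in the variable $\tau$, to a term (8). By Leibniz's rule, the $N$-th derivative of the result in $a$ is at most $C(1+4|\xi|)^N\le C(5|\xi|)^N$. Its $N$-th difference in $a$, with step $h$, is therefore at most $C(5/N)^N\le C5^N\rho$. Summing over the terms, and including the remainder, we get

$$\Big|\sum_{j=0}^N(-1)^j\binom Nj A^NQ_{a_j}\Big|\le C5^N\rho^\gamma .$$

Now apply $\Pi=\prod_{j=1}^N\Delta_{1-2a_j}$. By (7), the terms with $j\ge1$ contribute $O(4^N\rho)$ in total. Hence

$$|\Pi A^N\tilde Q|\le C10^N\rho^\gamma\quad\text{on }[0,p].$$

At frequency $\xi$, the multiplier of $A$ has modulus $2\sin\frac12>0.95$. Since $\xi p\in2\pi\mathbb Z$, the multiplier of $\Pi$ has modulus

$$\prod_{j=1}^N2\sin(j/N)\ge N!/N^N\ge e^{-N}.$$

So every nonconstant Fourier coefficient of $\tilde Q$ has modulus at most $C30^N\rho^\gamma$.

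Take a smooth kernel $\kappa$ supported in $(-1,1)$, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. Let $\kappa_\ell=\ell^{-1}\kappa(\cdot/\ell)$ with $\ell=\rho^{\gamma/k}$. Taylor's formula gives $\kappa_\ell*Q_a-Q_a=O(\rho^\gamma)$. Since $\sum_\xi|\hat\kappa(\ell\xi)|\le C/\ell$, the function $\kappa_\ell*\tilde Q$ differs from a constant by at most $C30^N\rho^\gamma/\ell$. Therefore

$$\operatorname{osc}_{[-2,2]}Q_a\le\delta_1:=C30^N\rho^{\gamma^2}. \tag{9}$$

The function $w_{-t}(-\tau)$ satisfies the same hypotheses as $w$. So (9) holds for all $|a|\le\frac14$.

*Step 4: $w_t$ is nearly constant.* Fix $|y|\le1$, and put $z_t=\Delta_yw_t$ and $q_a=\Delta_yQ_a$. Let $|\tau|\le\frac12$. On $[-\frac14,\frac14]$, the function $a\mapsto q_a(\tau)$ is bounded by $\delta_1$ and has bounded $C^k$ norm. It vanishes at $0$ together with its first derivative. By (3),

$$|q_a(\tau)|\le C\min\big(\delta_1,\ a^2\delta_1^{1-2/k}\big).$$

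For $|t|\le\frac12$, iterate the identity $z_{2a}=z_a+E^az_a+q_a$. After $n$ iterations, $z_t(0)$ is a sum of $2^n$ values of $z_{t/2^n}$ and, for each $i\le n$, of $2^{i-1}$ values of $q_{t/2^i}$. All are taken at points between $0$ and $t$. The first group tends to zero because $z_t=O(t^2)$. Thus

$$|w_t(y)-w_t(0)|\le C\sum_{i\ge1}\min\big(2^i\delta_1,\ 2^{-i}\delta_1^{1-2/k}\big)\le C\delta_1^\gamma . \tag{10}$$

*Step 5: reduction to the scalar equation.* Put $f(t)=w_t(0)$. Order each admissible pair so that $|b|\le\frac12$. Then (6) and (10) show that $g(s)=f(s)-f(s^+)-f(s^-)$ is $O(\delta_1^\gamma)$. By (3), $g'=O(\delta_1^{\gamma^2})$.

Apply (4) with $n=\lceil\log_2(1/\rho)\rceil$, and use $f'(0)=0$ and (5). This gives $\|f'\|_\infty\le\rho^{\gamma^4-o(1)}$. Since $f(0)=0$, the lemma follows. ∎

**Lemma 2.** *Let $\|\phi\|_{k+1}\le M$, $K\ge1$ and $0<\theta<\gamma^4$. Let $\rho$ be small in terms of $d,k,M,K,\theta$. Suppose that, for all $y=\psi_\tau x$ with $|\tau|\le R(\rho)$, and all admissible $a,b$,*

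$$|\operatorname{res}_{a,b}(y)|+|u_a(y)|\big(|u_a(y)|+|Du_b(\psi_ay)|\big)\le K^{R(\rho)}\rho .$$

*Then $e(x)\le\rho^\theta$.*

*Proof.* Expand $\phi_b$ about $\psi_ay$, using the convexity of $\Omega$. This gives

$$u_{a+b}(y)-D\psi_b(\psi_ay)u_a(y)-u_b(\psi_ay)=\operatorname{res}_{a,b}(y)+Du_b(\psi_ay)u_a(y)+O(|u_a(y)|^2).$$

Put $P(\tau)=D\psi_\tau(x)^{-1}$ and $w_t(\tau)=P(\tau+t)u_t(\psi_\tau x)$. Multiplying the left side above by $P(\tau+a+b)$ gives exactly

$$w_{a+b}(\tau)-w_a(\tau)-w_b(\tau+a).$$

Since $P'=-P\,Dv(\psi_\tau x)$, the derivatives of $P$ up to order $k$ are bounded by $C^{1+|\tau|}$. The same is then true of $w$. So, for a suitable $C$, each component of $C^{-R}w$ satisfies the hypotheses of Lemma 1. Apply that lemma with an exponent between $\theta$ and $\gamma^4$. Conclude by (5) and $u_t(x)=D\psi_t(x)w_t(0)$. ∎

### 7.2 Propagation Along Orbits

The next lemma requires no smallness.

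**Lemma 3.** *If $\phi$ satisfies (1) and $\|\phi\|_3\le M$, then*

$$e(\psi_\tau x)\le C^{1+|\tau|}\mathcal E(x)\qquad\text{for all }x\in\Omega,\ \tau\in\mathbb R,$$

*where $C=C(d,M)$.*

*Proof.* Choose $\Lambda$ with $\operatorname{Lip}(\phi_t-\phi_{t'})\le\Lambda|t-t'|$ and $\operatorname{Lip}u_t\le\Lambda|t|$. In particular, $\operatorname{Lip}\phi_t\le1+\Lambda|t|$.

Differentiating $\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t$ at $t=0$ gives $v\circ\phi_{-1}=D\phi_{-1}\,v$. So $\phi_{-1}$ commutes with the flow $\psi$. The same holds for $\phi_1$.

By (1), $Id=\phi_{1/2}\circ\phi_{1/4}\circ\cdots\circ\phi_{2^{-n}}\circ\phi_{2^{-n}-1}$. Letting $n\to\infty$ gives $|\phi_{-1}y-\phi_{-1}y'|\ge e^{-\Lambda}|y-y'|$. So there is $t_0=t_0(\Lambda)\in(0,\frac14]$ with

$$|\phi_{t-1}y-\phi_{t-1}y'|\ge\tfrac12e^{-\Lambda}|y-y'|\qquad(0\le t\le t_0). \tag{11}$$

Write $x_\tau=\psi_\tau x$, and define

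$$g(\tau,\sigma)=|\phi_{\sigma-\tau}(x_\tau)-x_\sigma|,\qquad \mu(r)=\sup\frac{g(\tau,\sigma)}{|\sigma-\tau|}.$$

The supremum is over $\tau,\sigma\in[-r,r]$ with $0<|\sigma-\tau|\le1$. We have $\mu(2)\le\mathcal E(x)$ and $e(x_\tau)\le\mu(|\tau|+1)$. It therefore suffices to prove $\mu(r+\frac12)\le C\mu(r)$ for $r\ge2$.

Write $\mu=\mu(r)$. Since $\phi_{-t}$ also solves (1), we need only treat pairs with an endpoint in $(r,r+\frac12]$.

*A bound for all such pairs.* By (1), with $m=(\tau+\sigma-1)/2$,

$$g(\tau,\sigma)\le(1+\Lambda|\sigma-m|)\,g(\tau,m)+g(m,\sigma). \tag{12}$$

Since $\phi_{\pm1}$ commute with $\psi$, we can transport the pairs $(r-1,r)$ and $(r,r-1)$ along the flow. This gives

$$g(z-1,z)+g(z,z-1)\le C\mu\qquad(|z-r|\le1). \tag{13}$$

Let $z\in(r,r+\frac12]$ and $y_0\in[z-1,r]$. Put $y_{j+1}=(y_j+z-1)/2$. These points lie in $[-r,r]$ and converge to $z-1$, and $\sum|y_{j+1}-y_j|\le1$. Apply (12) successively to the pairs $(y_j,z)$, and likewise to the pairs $(z,y_j)$. Passing to the limit and using (13), we get

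$$g(y_0,z)+g(z,y_0)\le C\mu .$$

If both endpoints of a pair lie in $(r,r+\frac12]$, one more use of (12) reduces it to this case. So $g\le C\mu$ for all the pairs in question.

This settles the pairs of length at least $t_0$. It remains to bound $g(z+t,z)$ and $g(z,z+t)$ by $Ct\mu$, for $0<t\le t_0$ and $r<z+t\le r+\frac12$.

*Short backward steps.* If $0<h\le1$ and $[\sigma,\sigma+h]\subset[-r,r]$, then

$$\phi_{1-h}(x_{\sigma+h})=\phi_{1-h/2}(\phi_{-h/2}x_{\sigma+h})=\phi_{1-h/2}(x_{\sigma+h/2})+O(h\mu).$$

Telescoping gives $\phi_{1-h}(x_{\sigma+h})=\phi_1(x_\sigma)+O(h\mu)$.

Use this on both sides of $\phi_{-t}\circ\phi_{1-t}=\phi_{1-2t}$, evaluated at $x_{z-1+2t}$. With $q=\phi_1(x_{z-1+t})$, we obtain

$$\phi_{-t}(q)=\phi_1(x_{z-1})+O(t\mu)=\psi_{-t}(q)+O(t\mu).$$

By (13), $|q-x_{z+t}|\le C\mu$. Since $\operatorname{Lip}u_{-t}\le\Lambda t$, it follows that $g(z+t,z)\le Ct\mu$.

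*Short forward steps.* Let $\zeta\in\{z,z+t\}$ and $q=\phi_{-1}(x_\zeta)$. By (13), $|q-x_{\zeta-1}|\le C\mu$. Put $F(h)=|\phi_{h-1}(x_\zeta)-\psi_hq|$.

For $0<h\le\frac12$ we have $[\zeta-1,\zeta-1+h]\subset[-r,r]$. The identity $\phi_{h-1}=\phi_{h/2}\circ\phi_{h/2-1}$ then gives

$$F(h)\le(1+\Lambda h/2)F(h/2)+|u_{h/2}(\psi_{h/2}q)|\le(1+\Lambda h/2)F(h/2)+Ch\mu .$$

Since $F$ is continuous and $F(0)=0$, we get $F(h)\le Ch\mu$.

Take $(\zeta,h)=(z,2t)$ and $(\zeta,h)=(z+t,t)$. The two points

$$\phi_{t-1}(\phi_tx_z)=\phi_{2t-1}(x_z)\qquad\text{and}\qquad\phi_{t-1}(x_{z+t})$$

are then both within $Ct\mu$ of $\psi_{2t}(\phi_{-1}x_z)$. By (11), $g(z,z+t)\le Ct\mu$. ∎

**Lemma 4.** *There is an absolute constant $\sigma>0$ with the following property. Let $\phi$ satisfy (1) with $\|\phi\|_8\le M$, and let $\varepsilon>0$ be small in terms of $d$ and $M$. If $\mathcal E\le\varepsilon$ on $B(x,\varepsilon^{1/7})$, then $\mathcal E(x)\le\varepsilon^{1+\sigma}$.*

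*Proof.* Take $k=7$. Then $\gamma=6/7$ and

$$\gamma^4(1+\gamma)=\frac{16848}{16807}>1 .$$

Fix $\theta<\gamma^4$ with $\theta(1+\gamma)=1+\sigma>1$. Put $\rho=\varepsilon^{1+\gamma}$ and $R=R(\rho)$.

Let $|\tau|\le R+3$. By Lemma 3, $|u_t|\le C^R\varepsilon$ on $\psi_\tau(B(x,\varepsilon^{1/7}))$. Since $\psi_{-\tau}$ is $C^R$-Lipschitz, this set contains a cube of side $C^{-R}\varepsilon^{1/7}$ with a vertex at $\psi_\tau x$, after enlarging $C$. By (2),

$$|Du_t(\psi_\tau x)|\le C^R\varepsilon^{\gamma}.$$

The residuals vanish. So the hypothesis of Lemma 2 holds, with $K=K(d,M)$, at every base point $\psi_{\tau_0}x$ with $|\tau_0|\le2$. Hence $\mathcal E(x)\le\rho^\theta=\varepsilon^{1+\sigma}$. ∎

### 7.3 Rigidity at a Corner

**Lemma 5.** *Let $\phi$ be a $C^8$ family on $[0,1]^d$ that satisfies (1). Then $\phi_t$ and $\psi_t$ fix the corner $0$ and have the same Taylor polynomial of degree $7$ there, for all $t\in J$.*

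*Proof. Step 1: corners and edges are preserved.* If $\phi_s$ is a diffeomorphism of $\Omega$, then (1) gives $\phi_{s^+}$ and $\phi_{s^-}$ differentiable left and right inverses. Starting from $s=0$, we find that $\phi_t$ is a diffeomorphism for every dyadic $t\in(-1,1)$.

The derivative of a diffeomorphism maps tangent cones onto tangent cones. So these maps permute the corners and permute the edges. By density and continuity in $t$, every $\phi_t$ fixes each corner and maps each edge monotonically onto itself. In particular, $D\phi_t(0)$ is diagonal with nonnegative entries, and $v(0)=0$.

*Step 2: the diagonal entries are positive.* Let $f_t:[0,1]\to[0,1]$ be the restriction of $\phi_t$ to an edge at $0$, and put $m(t)=f_t'(0)$. Then $m$ is Lipschitz, $m(0)=1$, and $m(s)=m(s^+)m(s^-)$.

Suppose that $m(s_0)=0$. Choose $s_{j+1}\in\{s_j^+,s_j^-\}$ with $m(s_{j+1})=0$, and let $s_{j+1}^*$ be the other element. Expanding $m(0)$ along the same sequence of signs gives

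$$1\le C2^{-n}\prod_{j=1}^n\big(m(s_j^*)+C2^{-j}\big)\qquad\text{for all }n.$$

So some $m(s_j^*)$ exceeds $1$. We thus have an admissible pair with $m(a)=0$ and $m(b)>1$. Let $y\in(0,1]$ be the first positive fixed point of $f_b$.

We claim that $f_a=0$ on $[0,y]$. Choose $1<\lambda_1<m(b)<\lambda_2<\lambda_1^2$. Near $0$ we have $\lambda_1x\le f_b(x)\le\lambda_2x$ and $f_a(x)\le Cx^2$. Using the local inverse of $f_b$, commutation gives

$$f_a(x)=f_b^{\,j}\big(f_a(f_b^{-j}x)\big)\le C(\lambda_2/\lambda_1^2)^j\longrightarrow0 .$$

So $f_a$ vanishes on some interval $[0,x_0]$. The images of this interval under the iterates of $f_b$ cover $[0,y)$. Commutation now proves the claim.

Choose odd multiples $a_n\in J$ of $2^{-n}$ with $|a_n-a|\le2^{-n}$, and put $b_n=a_n+b-a$. Since $a\ne0$, this is an admissible dyadic pair for large $n$. Let $y_n$ be the first positive fixed point of $f_{b_n}$.

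The increasing homeomorphism $f_{a_n}$ commutes with $f_{b_n}$, so it fixes $y_n$. Every limit point of $(y_n)$ is therefore fixed by $f_a$. It is also positive, because $m(b)>1$. By the claim, $\liminf y_n>y$. It follows that $f_b(x)\ge x$ on both sides of $y$, so $f_b'(y)=1$.

Expanding $m(0)$ down to $a_n$ gives $m(a_n)\ge(\max m)^{-n}$. So there is an integer $K$ such that $F_n=f_{a_n}\circ f_{b_n}^{Kn}$ has $F_n'(0)>1$ for all large $n$. Thus $F_n(x)>x$ for small $x>0$. Since $F_n$ commutes with $f_{b_n}$, this inequality extends to $(0,y_n)$. In particular,

$$F_n(y)>y .$$

On the other hand, choose $\eta>0$ with $(1+\eta)^K<2$. The map $f_b$ is $(1+\eta)$-Lipschitz near $y$, and $\|f_{b_n}-f_b\|_\infty\le C2^{-n}$. By induction on the number of iterates,

$$|f_{b_n}^{Kn}(y)-y|\le CKn(1+\eta)^{Kn}2^{-n}\longrightarrow0 .$$

Hence $F_n(y)\to f_a(y)=0$, a contradiction.

*Step 3: Taylor polynomials.* Let $G_t$ send a polynomial $P$ of degree at most $7$ to the degree $7$ Taylor polynomial of $P\circ\phi_t$ at $0$. In the monomial basis ordered by degree, $G_t$ is triangular with positive diagonal. It is $C^1$ in $t$, and so is its principal logarithm $H_t$.

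The matrices $G_{s^+}$ and $G_{s^-}$ commute and have product $G_s$. So $H_{s^+}+H_{s^-}$ is a logarithm of $G_s$ with real spectrum, and it equals $H_s$. By (4) with $g=0$, we get $G_t=\exp(tG_0')$.

The operator $G_0'$ sends $P$ to the Taylor polynomial of $DP\cdot v$. This is also the generator of the corresponding matrix group for $\psi$. Applying both groups to the coordinate functions proves the lemma. ∎

### 7.4 Proofs of the Theorems

**Proof of Theorem 2.** Take $\varepsilon_0$ small enough for Lemma 4, and with $\varepsilon_0^\sigma\le2^{-7}$. Put

$$\varepsilon_1=\varepsilon,\qquad r_1=3\varepsilon^{1/7},\qquad \varepsilon_{j+1}=\varepsilon_j^{1+\sigma},\qquad r_{j+1}=r_j-\varepsilon_j^{1/7}.$$

Then $r_j\ge\varepsilon^{1/7}$ for all $j$. By Lemma 4 and induction, $\mathcal E\le\varepsilon_j$ on $B(x,r_j)$. So $\mathcal E=0$ on $B(x,\varepsilon^{1/7})$.

To pass to the whole domain, consider

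$$U(t,\tau,y)=\int_0^1(\partial_tu)(\alpha t,\psi_\tau y)\,d\alpha .$$

It equals $u_t(\psi_\tau y)/t$ for $t\ne0$, and its $y$-derivatives up to order $7$ are jointly continuous. Call a point *flat* if all these derivatives, including order zero, vanish there for all $(t,\tau)\in J\times[-2,2]$. The set of flat points is closed, and we have just shown that it is nonempty.

At a flat point $y$, Taylor's theorem gives $\sup_{B(y,r)}\mathcal E=o(r^7)$. For small $r$, the first paragraph then applies at $y$ with $\varepsilon=(r/3)^7$. So $\mathcal E$ vanishes near $y$, and the set of flat points is open. Since $\Omega$ is connected, $u=0$ everywhere. ∎

**Proof of Theorem 1.** On the cube, Lemma 5 shows that the corner $0$ is flat. So $\sup_{B(0,r)}\mathcal E=o(r^7)$, and Theorem 2 applies.

On $\mathbb R^d$, inequality (3) in the variable $t$ gives $\sup_t|\partial_t\phi_t(x)|\to0$ as $|x|\to\infty$. In particular, $v(x)\to0$. We have

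$$e(x)\le\sup_{t\in J}|\partial_t\phi_t(x)|+\sup_{t\in J}|v(\psi_tx)| .$$

Since $v$ is bounded, it follows that $\mathcal E(x)\to0$. Theorem 2 applies on a sufficiently distant ball. ∎

**Proof of Theorem 3.** We first show that

$$\|u\|_{C^1}\to0\quad\text{as }\mathcal L(\phi)\to0,\text{ uniformly over }\|\phi\|_9\le M. \tag{14}$$

Take any such sequence of families with loss tending to zero. By Arzelà–Ascoli, a subsequence converges in $C^8$ to a family with zero loss. Its residuals are continuous, so it satisfies (1), and it is a flow by Theorem 1. The velocity fields converge in $C^7$, so their flows converge in $C^1$ to the same limit. This proves (14).

(a) Let $L$ bound the Lipschitz constant of $v$. For $t\in J$,

$$|\psi_tx-\psi_ty|\ge e^{-L}|x-y|,\qquad \det D\psi_t\ge e^{-dL}.$$

By (14), for small $\delta$ the same inequalities hold for $\phi_t$ with the right sides halved.

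If $\phi_t(\partial\Omega)\subset\partial\Omega$, then the image of the interior of $\Omega$ is both open and closed in the interior. So $\phi_t$ is onto, and it is a diffeomorphism.

(b) Choose $k\ge\max(8,j+1)$ and $\theta'<\gamma^4$ such that

$$(1+\gamma)\theta'>1,\qquad \theta'\Big(1-\frac jk\Big)\frac{k}{k+d+1}\ge\theta .$$

This is possible because $\gamma\to1$ as $k\to\infty$.

Let $\varepsilon=\|u\|_\infty$, and let $\eta$ be the supremum of all the residuals. By (3),

$$\eta\le C\mathcal L^{k/(k+d+1)},\qquad \|Du\|_\infty\le C\varepsilon^\gamma .$$

We may assume $\varepsilon>0$. If $\mathcal L$ is small, then so is $\varepsilon$, by (14). Lemma 2 then applies at every point with $\rho=\eta+\varepsilon^{1+\gamma}$, and gives

$$\varepsilon\le\eta^{\theta'}+\varepsilon^{(1+\gamma)\theta'}\le\eta^{\theta'}+\varepsilon/2 .$$

By (3), $\|u\|_{C^j}\le C\varepsilon^{1-j/k}\le C\mathcal L^\theta$. If $\mathcal L$ is not small, the inequality holds with a larger constant, because $\|u\|_{C^j}$ is bounded. ∎
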